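\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sa}{\mathsf a}
\newcommand{\sk}{\mathsf b}
\newcommand{\sm}{\mathsf m}
\newcommand{\tin}{\tau^{\mathrm{in}}}
\newcommand{\tout}{\tau^{\mathrm{out}}}
\allowdisplaybreaks

\title{Optimal Anytime Acceleration of the Heavy-Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal anytime convergence exponent of Polyak's heavy-ball method with predetermined nonnegative parameters on smooth convex functions. It equals $2-1/\log_2\rho\approx1.2136$, where $\rho=1+\sqrt2$. We construct one deterministic infinite schedule whose error is $O(T^{-(2-1/\log_2\rho)})$ at every iteration $T$, and we prove that no schedule of nonnegative stepsizes and momenta has a larger exponent. The optimal anytime exponent of gradient descent is about $1.119$. Thus deterministic Polyak momentum gives a polynomial worst-case speedup over gradient descent, with no assumption beyond smoothness and convexity.
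\end{abstract}

\tableofcontents

\section{Introduction}

Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-smooth, with a minimizer $x^*$ and minimum $f^*$. We study the heavy-ball method \cite{polyak},
\begin{equation}\label{hb}
x_{t+1}=x_t-\alpha_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}),\qquad x_{-1}=x_0 .
\end{equation}
A \emph{schedule} is an infinite sequence of numbers $\alpha_t,\beta_t\ge0$ fixed in advance. Its worst-case error at iteration $T$ is
\[
R_T=\sup_{d,f,x^*,x_0\ne x^*}\frac{f(x_T)-f^*}{\|x_0-x^*\|^2}.
\]
Gradient descent (GD) is the case $\beta_t\equiv0$. Throughout, we write
\[
\rho=1+\sqrt2,\qquad q=1/\log_2\rho\approx0.7864 .
\]

If $T$ is known, the silver stepsizes give GD the rate $T^{-1/q}\approx T^{-1.272}$ \cite{silver}. Their long steps cause large errors at intermediate iterations, and Kornowski and Shamir \cite{ks} asked whether one schedule can accelerate at all stopping times. Zhang, Lee, Du and Chen \cite{zldc} found such a schedule, with rate $T^{-2/(1+q)}\approx T^{-1.119}$. Ye and Liu \cite[Theorem 1.2]{yl} then showed that every nonnegative GD schedule has $R_T\ge T^{-2/(1+q)-o(1)}$ for infinitely many $T$. The anytime exponent of GD is therefore known.

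Much less is known once Polyak's momentum term is present. This term gives full acceleration on quadratics. On general smooth convex functions, however, the best known exponents for predetermined deterministic schedules are attained with zero momentum. The best lower bound, due to Ma and Zhang \cite{mz}, is $\Omega(T^{-(1+\sqrt5)/2}/\log T)$. This leaves the anytime exponent between $1.119$ and $1.619$.

\begin{quote}
\emph{\textbf{Question:} Can a predetermined heavy-ball schedule be polynomially faster than every GD schedule in the anytime sense? If so, what is the best exponent?}
\end{quote}

\paragraph{Overview of our results.} We answer both parts.

\begin{theorem}\label{upper}
There is a schedule with $\alpha_t>0$ and $\beta_t\in\{0,1\}$ such that, for all $T\ge1$,
\[
f(x_T)-f^*\le O\Big(\frac{\|x_0-x^*\|^2}{T^{\vartheta}}\Big),\qquad \vartheta=2-\frac1{\log_2\rho}\approx1.2136 .
\]
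The implied constant is universal.
\end{theorem}

\begin{theorem}\label{lower}
For every schedule with $\alpha_t,\beta_t\ge0$ and every $\omega>\vartheta$, one has $\limsup_{T\to\infty}T^\omega R_T=\infty$.
\end{theorem}

To our knowledge, Theorem~\ref{upper} is the first polynomial advantage of a predetermined deterministic heavy-ball schedule over optimally tuned GD on general smooth convex functions. It also holds with $\beta_t\in[0,1)$ (Remark~\ref{rem}). Theorem~\ref{lower} allows arbitrarily large stepsizes and momenta. It settles the exponent, though it does not exclude an improvement by a factor $T^{o(1)}$.

The upper bound rests on one fact: a long gradient step can be spread over $m$ momentum iterations with no loss in the silver recursion, while its overshoot bound shrinks by a factor of order $m$. The main new tool in the lower bound is a resonance lemma for arbitrary time-varying parameters.

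\paragraph{Other related work.}
Our recursion uses the concatenation rule of \cite{zj,gsw}. The outer structure of our schedule, a sequence of slowly growing blocks, follows \cite{zldc}.

Lower bounds specific to GD were developed in \cite{tfzh,mc,jcy,yl,jh}. We use three ideas from these papers: chains of functions of two coordinates \cite{jcy}, bending the gradient along an arc \cite{yl}, and averaging over stepsize thresholds \cite{jh}. We prove the versions that we need.

For the heavy-ball method, $O(1/T)$ rates appear in \cite{gfj}, and obstructions to acceleration with constant parameters appear in \cite{lrp,gtd}. He and Zhang \cite{hz} obtain the rate $T^{-3/2}$ with \emph{random} schedules. Theorem~\ref{lower} shows that no predetermined deterministic nonnegative schedule can match it. Frictionless motion with velocity resets also underlies Hamiltonian descent \cite{fw}. Nesterov's method \cite{nes} has the rate $T^{-2}$, but it evaluates gradients at extrapolated points and is not of the form \eqref{hb}.

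\paragraph{Paper organization.} Section~\ref{pre} sets up concatenation. Section~\ref{ana} proves Theorem~\ref{upper}, and Section~\ref{low} proves Theorem~\ref{lower}. Four lemmas are proved in the appendices.

\paragraph{Notation.} We write $f_t=f(x_t)$, $g_t=\nabla f(x_t)$ and $y_+=\max\{y,0\}$. Norms are Euclidean. Auxiliary symbols are local to each section.

\section{Preliminaries}\label{pre}

\paragraph{Basic inequalities.} Every convex $1$-smooth function satisfies
\begin{equation}\label{basic}
\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\tfrac12\|y-x\|^2 .
\end{equation}

\paragraph{Primitive segments and long steps.} A \emph{segment} is a finite list of pairs $(\alpha,\beta)$ whose first momentum is zero. Its output $x^+$ depends only on $f$ and on its starting point $x$.

\begin{definition}
A segment is \emph{primitive with mass $A>0$} if, for all $f$, $x$ and $w$,
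\begin{equation}\label{P}
2A\big(f(x^+)-f(w)\big)+\|x^+-w\|^2+A^2\|\nabla f(x^+)\|^2\le\|x-w\|^2 .
\end{equation}
It is a \emph{long step of size $U\ge0$} if, for all $f$, $x$ and $w$,
\begin{equation}\label{S}
2U\big(f(x)-f(w)\big)+\|x^+-w\|^2\le\|x-w\|^2+U^2\|\nabla f(x)\|^2 .
\end{equation}
\end{definition}

The first notion is a variant of the primitive schedules of \cite{zj}. Taking $w=x$ shows that a primitive segment has $f(x^+)\le f(x)$. By convexity, a GD step with stepsize $U$ is a long step of size $U$. The empty segment is a long step of size $0$. The next lemma, proved in Appendix~\ref{appA}, shows that concatenation needs nothing from the joining step except \eqref{S}.

\begin{lemma}\label{concat}
Let a long step of size $U$, followed by a primitive segment of mass $B$, take $x$ to $x^+$.
\begin{enumerate}
\item[(a)] $\|\nabla f(x^+)\|\le\max\{1,U/B\}\,\|\nabla f(x)\|$.
\item[(b)] If these two segments are preceded by a primitive segment of mass $A$, and $U(A+U+B)\le AB$, then the whole is primitive with mass $A+U+B$.
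\end{enumerate}
\end{lemma}

For a GD step with stepsize $h\in(0,1]$, \eqref{basic} gives
\[
f_0-f_1\ge h\ip{g_0}{g_1}+\tfrac12\|g_0-g_1\|^2\ge\tfrac h2\big(\|g_0\|^2+\|g_1\|^2\big).
\]
Together with \eqref{S}, this shows that the step is primitive with mass $h$. By Lemma~\ref{concat}(b) with $U=0$, a run of $\lceil C\rceil$ GD steps with stepsize $C/\lceil C\rceil$ is primitive with mass $C$. It never increases $f$.

\section{Analysis}\label{ana}

\subsection{Construction of the schedule}

\paragraph{Flights.} For an integer $m$ with $1\le m\le U$, the \emph{flight} $\mathcal F(U,m)$ is the segment of length $m$ given by
\[
x_1=x_0-\nu g_0,\qquad x_{t+1}=2x_t-x_{t-1}-\frac{g_t}m\quad(1\le t<m),\qquad \nu=\frac{U-(m-1)/2}{m}.
\]

\paragraph{Blocks.} Fix a large universal constant $r_0\ge\rho$, and then a much larger constant $C_0$. For $C\ge1$ and $M>0$, put $r=M/C^q$ and define a segment $\mathcal B(C,M)$ recursively.
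\begin{itemize}
\item If $C\le C_0\max\{1,r\}$, it consists of $\lceil C\rceil$ GD steps with stepsize $C/\lceil C\rceil$.
\item Otherwise, set
\[
b=\begin{cases}1/\rho,&r\le r_0,\\ 1/r,&r>r_0,\end{cases}\qquad
a=\frac{1-b}{1+b},\qquad M'=\frac76(\rho ab)^2M,\qquad m=\lceil36M'\rceil,
\]
and let
\begin{equation}\label{rec}
\mathcal B(C,M)=\big[\,\mathcal B(aC,M),\ \mathcal F(abC,m),\ \mathcal B(bC,M')\,\big].
\end{equation}
\end{itemize}
In the second case, $a+ab+b=1$, $\ b\le1/\rho\le a$ and $bC\ge C_0/\rho$. Both $aC$ and $bC$ therefore lie in $[1,C-1]$, so the recursion ends. Also $M'\le7b^2M\le7r_0bC^q$. For large $C_0$ this gives $m\le abC$, so the flight is defined.

\paragraph{The schedule.} We run $\mathcal B(B_j,B_j^q)$ for $j=1,2,\dots$ in order, where $B_j=j^{1/(1-q)}$.

\subsection{The main ideas}

Take $\|x_0-x^*\|=1$. After a primitive segment of mass $A$, the error and the gradient norm are $O(1/A)$. A silver block whose largest step is about $U$ collects mass about $U$ in about $U^q$ iterations. So $T$ iterations made of such blocks collect mass $A\approx TU^{1-q}$.

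A GD step of size $U$ may raise $f$ by about $U^2/A^2$. Keeping this below $1/A$ forces $U^2\lesssim A$, which gives the exponent $2/(1+q)$ of \cite{zldc}. A flight of length $U^q$ takes no longer than its block, and it relaxes the constraint to $U^{2-q}\lesssim A$. We can then take $U\approx T$ and $A\approx T^{2-q}$.

The steps inside a block need flights as well, because gradients can be large just after a long step. The parameter $M$ records how much protection a sub-block needs. When $M$ is large relative to $C^q$, we replace the silver split by an unbalanced one with a shorter joining step. Lemma~\ref{length} shows that all flights and unbalanced splits together cost only a constant factor in length.

\subsection{Key lemmas}

\begin{lemma}\label{flight}
The flight $\mathcal F(U,m)$ is a long step of size $U$. Its iterates satisfy $f_t\le f_0+6U^2\|g_0\|^2/m$ for $0\le t\le m$.
\end{lemma}

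\begin{proof}
Write $v_t=x_t-x_{t-1}$, with $v_0=0$, and put
\[
\tilde f_t=f_t-f_0-\ip{g_0}{x_t-x_0},\qquad \tilde g_t=g_t-g_0,\qquad e_t=\ip{g_0}{\tilde g_t}.
\]
By \eqref{basic}, $\tilde f_t\ge\frac12\|\tilde g_t\|^2$ and $\ip{\tilde g_t}{v_t}\ge\tilde f_t-\tilde f_{t-1}$. For $1\le r\le m$, define
\[
c_r=r\nu+\frac{r(r-1)}{2m},\qquad
s_r=\ip{g_0}{x_0-x_r}-c_r\|g_0\|^2=\frac1m\sum_{t=1}^{r-1}(r-t)e_t .
\]
Note that $c_m=U$. The number $s_r$ measures how far $x_r$ is ahead of its position on a linear function. We will show that $s_r\le0$.

Fix $r$ and let $y_t=x_t+(r-t)v_t$. Then $y_0=x_0$, $y_r=x_r$ and $y_{t+1}=y_t-h_tg_t$, where $h_0=r\nu$ and $h_t=(r-t)/m\le1$ for $t\ge1$. These weights sum to $c_r$. With $\bar y_t=(y_t+y_{t+1})/2$, convexity gives
\begin{align*}
\tfrac12\|x_0-w\|^2-\tfrac12\|x_r-w\|^2&=\sum_{t<r}h_t\ip{g_t}{\bar y_t-w}\\
&\ge c_r\big(f_0-f(w)\big)+\sum_{t<r}h_t\ip{g_0}{\bar y_t-x_0}+\sum_{1\le t<r}h_t\big(\tilde f_t+\ip{\tilde g_t}{\bar y_t-x_t}\big).
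\end{align*}
The first sum in the last line equals
\[
-\frac{c_r^2}2\|g_0\|^2-\sum_{1\le t<r}h_te_t\Big(\frac{h_t}2+\sum_{t<i<r}h_i\Big).
\]
Since $\bar y_t-x_t=(r-t)v_t-\frac{h_t}2(g_0+\tilde g_t)$, the second sum is at least
\[
\sum_{1\le t<r}\Big(\frac{(r-t)^2}m(\tilde f_t-\tilde f_{t-1})-\frac{h_t^2}2e_t\Big)\ge-\sum_{1\le t<r}\frac{h_t^2}2e_t .
\]
The last step is summation by parts, using $\tilde f_0=0\le\tilde f_t$. For $k=r-t$ and $t\ge1$,
\[
h_t\sum_{t\le i<r}h_i=\frac{k^2(k+1)}{2m^2}=\frac1{m^2}\sum_{j=0}^k(3j+1)(k-j).
\]
Combining these facts, we obtain
\begin{equation}\label{fl}
c_r\big(f_0-f(w)\big)+\tfrac12\|x_r-w\|^2\le\tfrac12\|x_0-w\|^2+\frac{c_r^2}2\|g_0\|^2+\frac1m\sum_{j=0}^{r-1}(3j+1)s_{r-j}.
\end{equation}

Take $w=x_0$ and use $\frac12\|x_r-x_0\|^2\ge c_rs_r+\frac12c_r^2\|g_0\|^2$. This yields
\[
\Big(c_r-\frac1m\Big)s_r\le\frac1m\sum_{j=1}^{r-1}(3j+1)s_{r-j}.
\]
We have $s_1=0$, and $c_r>1/m$ for $r\ge2$. By induction, every $s_r\le0$. Now \eqref{fl} with $r=m$ proves \eqref{S}.

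It also follows that $f_t\ge f_0-\ip{g_0}{x_0-x_t}\ge f_0-U\|g_0\|^2$. Hence
\[
E_t:=f_t-f_0+U\|g_0\|^2+\frac m2\|v_t\|^2\ge\frac m2\|v_t\|^2 .
\]
For $1\le t<m$, smoothness and $g_t=m(v_t-v_{t+1})$ give $E_{t+1}\le E_t+\frac12\|v_{t+1}\|^2\le E_t+E_{t+1}/m$. Thus $E_t\le\mathrm eE_1$. Finally, $E_1\le(U+\frac{m+1}2\nu^2)\|g_0\|^2\le2U^2\|g_0\|^2/m$.
\end{proof}

The recursion \eqref{rec} meets the condition of Lemma~\ref{concat}(b) with equality. Hence $\mathcal B(C,M)$ is primitive with mass $C$. We next bound its length.

\begin{lemma}\label{length}
Let $\Psi(C,M)=C^q+C^{3q/4}M^{1/4}$. There is a universal constant $K$ such that $\mathcal B(C,M)$ has length at most $K\Psi(C,M)-1$.
\end{lemma}

\begin{proof}
We use induction along the recursion. In the base case, $1-q<1/4$ gives
\[
\lceil C\rceil+1\le3C^q\big(C_0\max\{1,r\}\big)^{1/4}\le3C_0\Psi(C,M).
\]
In the recursive case, it suffices to show that $36M'/C^q\le K\delta$, where
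\begin{align*}
\delta&=C^{-q}\big[\Psi(C,M)-\Psi(aC,M)-\Psi(bC,M')\big]\\
&=1-a^q-b^q+r^{1/4}\big[1-a^{3q/4}-b^{3q/4}(M'/M)^{1/4}\big].
\end{align*}
\begin{itemize}
\item \emph{Case 1: $r\le r_0$.} Here $a^q=b^q=1/2$ and $(M'/M)^{1/4}=(7/(6\rho^2))^{1/4}<0.67$. Since $2^{3/4}>1.68$, we get $\delta\ge r^{1/4}/200$. Also $M'/C^q\le r\le r_0r^{1/4}$.
\item \emph{Case 2: $r>r_0$.} Here $1-a^{3q/4}\ge1-\sqrt{1-b}\ge b/2$ and $M'/M\le7b^2$. Therefore
\[
\delta\ge b^{3/4}\big(\tfrac12-b^{q-3/4}-2b^{3q/4-1/2}\big)\ge b^{3/4}/4
\]
when $r_0$ is large, because $q>3/4$. Also $M'/C^q\le7b\le7b^{3/4}$.
\end{itemize}
A large universal $K$ covers all cases.
\end{proof}

Call a run of $\mathcal B(C,M)$ \emph{$D$-tame} if each primitive prefix of mass $C'\le C$ ends at a point with gradient norm at most $D\max\{1/C',\rho/C\}$.

\begin{lemma}\label{over}
In a $D$-tame run of $\mathcal B(C,M)$ from $x$, every iterate has value at most $f(x)+D^2/M$.
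\end{lemma}

\begin{proof}
In the base case $f$ never increases. In \eqref{rec}, the run of the left block is $D$-tame, so induction covers its iterates. That block ends at a point $y$ with $f(y)\le f(x)$. Since $a\ge1/\rho$, we also have $\|\nabla f(y)\|\le\rho D/C$.

Put $U=abC$ and $D'=\rho abD$, so that $U\|\nabla f(y)\|\le D'$. By Lemma~\ref{flight}, the flight raises the value by at most $6D'^2/m\le D^2/(7M)$. By Lemma~\ref{concat}(a), a primitive prefix of the right block with mass $C'$ ends with gradient norm at most
\[
D'\max\{1/C',1/U\}\le D'\max\{1/C',\rho/(bC)\}.
\]
So the run of the right block is $D'$-tame. By induction, it adds at most $D'^2/M'=6D^2/(7M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

Let $R=\|x_0-x^*\|$ and $A_j=B_1+\dots+B_j$. Then $A_j\asymp jB_j=B_j^{2-q}\asymp B_{j+1}^{2-q}$. By Lemma~\ref{concat}(b) with $U=0$, the first $j$ blocks form a primitive segment of mass $A_j$. Their output $y$ therefore satisfies
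\[
f(y)-f^*\le\frac{R^2}{2A_j},\qquad\|\nabla f(y)\|\le\frac R{A_j}.
\]
By Lemma~\ref{concat}(a) with $U=0$, the run of block $j+1$ is $D$-tame for $D=B_{j+1}R/A_j$. If $x_T$ lies in that block, Lemma~\ref{over} gives
\[
f(x_T)-f^*\le\frac{R^2}{2A_j}+\frac{B_{j+1}^{2-q}R^2}{A_j^2}=O\Big(\frac{R^2}{B_{j+1}^{2-q}}\Big).
\]
Lemma~\ref{length} gives $T\le2K(j+1)B_{j+1}^q=2KB_{j+1}$. The first block is a single GD step with stepsize $1$, for which the claim is immediate. \qed

\begin{remark}\label{rem}
The momenta can be taken strictly below $1$. The proof of Lemma~\ref{concat}(b) shows that the quantity $2A_j(f(y)-f^*)+\|y-x^*\|^2+A_j^2\|\nabla f(y)\|^2$ does not increase from the end of one block to the end of the next, whatever the starting point. The iterates of a block depend continuously on its parameters, uniformly over $f$ and over starting points within $2R$ of $x^*$. We may thus lower the unit momenta in block $j$ so slightly that this quantity changes by at most $2^{-j}R^2$ and each value changes by at most $R^2/A_j$. The same rate follows.
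\end{remark}

\section{A matching lower bound}\label{low}

We group the iterations into clusters that act like single steps of sizes $u_j$. We then bound $\sum u_j^2$ through the overshoot that each cluster causes. For $\gamma<q$, we bound $\sum u_j^\gamma$ through the compounding of overshoots. These two bounds limit the total mass $\sum u_j$.

\subsection{Construction of the hard functions}

Fix a horizon $n$ and assume for now that $\beta_1,\dots,\beta_{n-1}>0$. Put
\[
\tau_0=0,\qquad\tau_{t+1}-\tau_t=\beta_1\cdots\beta_t,\qquad a_t=\frac{\alpha_t}{\tau_{t+1}-\tau_t}\qquad(0\le t<n).
\]
Interpolate linearly between the points $x(\tau_t)=x_t$. Then \eqref{hb} describes a particle that starts at rest and whose velocity jumps by $-a_t\nabla f(x(\tau_t))$ at time $\tau_t$. We call these $n$ events \emph{kicks}, and we call such a curve a \emph{trajectory}. Define
\[
s(\tau)=\tau_n-\tau,\quad\sa(I)=\sum_{\tau_t\in I}a_t,\quad\sm(I)=\sum_{\tau_t\in I}a_ts(\tau_t),\quad X(\tau)=\sum_ta_t(\tau-\tau_t)_+ .
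\]
We call $\sm(I)$ the \emph{mass} of $I$. The number $X(\tau)$ is the distance travelled on a unit slope.

\begin{definition}
Let $\Phi(\xi,\zeta)\ge0$ be convex and $\frac12$-smooth, nondecreasing in $\xi$ and nonincreasing in $\zeta$, with $\Phi(0,0)=0$. It is a \emph{link} from $(\tin,v)$ to $(\tout,v')$ if its trajectory leaving the origin at time $\tin$ with velocity $(v,0)$ satisfies
\[
\xi\ge0\ \text{ on }[\tin,\tau_n],\qquad\Phi\big(\xi(\tau),\zeta(\tout)\big)=0\ \text{ for }\tau\in[\tout,\tau_n],\qquad\dot\zeta(\tout)=v'.
\]
For an \emph{initial link}, the trajectory instead starts at rest from $(1,0)$ at time $0$, and the condition $\xi\ge0$ is dropped. A \emph{chain} is an initial link followed by finitely many links, each starting where the previous one ends. Let $V(\tau)$ be the supremum of $v$ over chains ending at $(\tau,v)$, or $0$ if there is none.
\end{definition}

A link exerts no force after $\tout$, so it also ends at every later time with the same speed. Hence $V$ is nondecreasing. Replacing $\Phi$ by $\lambda^2\Phi(\cdot/\lambda)$ multiplies both speeds by $\lambda$. So each link gives $V(\tout)\ge(v'/v)V(\tin)$.

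\subsection{Key lemmas}

The first lemma converts speed into error. In particular, it shows that $V$ is finite on $[0,\tau_n)$.

\begin{lemma}\label{error}
Let $0\le\tau<\tau_n$ and $M=\sm\big((\tau,\tau+s(\tau)/2)\big)$. Let $t\le n$ be the first index with $s(\tau_t)\le s(\tau)/2$. Then
\[
R_t\ge\frac{V(\tau)^2s(\tau)^2}{64(1+M)}.
\]
\end{lemma}

\begin{proof}
Take a chain $\Phi_1,\dots,\Phi_k$ ending at $(\tau,v)$, with trajectories $(\xi_i,\zeta_i)$. Let $b_1=0$, and let $b_{i+1}\ge0$ be the value of $\zeta_i$ when link $i$ ends. With $\mu=1/(2+2M)$, set
\[
f(x)=\sum_{i=1}^k\Phi_i\big(x^{(i)}-b_i,\,x^{(i+1)}\big)+\frac\mu2\big(x^{(k+1)}-b_{k+1}\big)_+^2,\qquad x_0=(1,0,\dots,0).
\]
Each coordinate occurs in at most two terms, so $f$ is $1$-smooth. Also $f\ge0=f(0)$.

Let $\xi_{k+1}$ be the trajectory of $\frac\mu2\xi_+^2$ that leaves $0$ at time $\tau$ with speed $v$. For $\tau'\in[\tau,\tau_t]$ we have $\xi_{k+1}(\tau')\le v(\tau'-\tau)$, and hence
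\[
\xi_{k+1}(\tau')\ge(1-\mu M)v(\tau'-\tau)\ge v(\tau'-\tau)/2 .
\]

Consider the following curve. Its first coordinate is $\xi_1$. Its coordinate $i+1$ is $0$ before link $i$, is $\zeta_i$ during link $i$, and is $b_{i+1}+\xi_{i+1}$ afterwards. Along this curve, each term of $f$ vanishes before its own time interval, because $x^{(i)}\le b_i$ and $x^{(i+1)}=0$. Each $\Phi_i$ also vanishes after its interval, up to time $\tau_t$, because $x^{(i+1)}\ge b_{i+1}$. A nonnegative term has zero gradient where it vanishes. So this curve is the trajectory of $f$ up to $\tau_t$, and $f(x_t)\ge\frac\mu2(vs(\tau)/4)^2$.
\end{proof}

The next lemma passes the motion to a new coordinate with almost no loss. It adapts the bending idea of \cite{yl} to trajectories with momentum, and it is proved in Appendix~\ref{appB}.

\begin{lemma}[Turning]\label{turn}
For each $\epsilon\in(0,\frac12)$ there is $K_1$ with the following property. Let $\tin<\tau^\circ\le\tau^-<\tau^+<\tout<\tau_n$, $I=[\tau^-,\tau^+)$, $v>0$ and $\Delta\ge1$. Suppose that
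\begin{gather}
\max\big\{\sm((\tin,\tau^\circ)),\ v\,s(\tau^\circ),\ (\tout-\tau^-)\,\sa((\tin,\tout))\big\}\le\Delta,\label{T1}\\
v\,s(\tin)\ge\sm((\tin,\tau^-))+\epsilon\,\sm([\tau^-,\tout))+K_1\Delta,\label{T2}\\
\sa(I)(\tout-\tau^+)\ge K_1\big(1+v(\tout-\tau^-)\big).\label{T3}
\end{gather}
Then there is a link from $(\tin,v)$ to $(\tout,v')$ with $v'\ge(1-\epsilon)\sa(I)$.
\end{lemma}

Turning requires time for the old momentum to fade. If a schedule does not leave that time, we use resonance instead. The proof is in Appendix~\ref{appC}.

\begin{lemma}[Resonance]\label{res}
For all $G,L\ge1$ there is $\Gamma_0$ with the following property. Let $I=[\tau^-,\tau^+)$ have length at most $L\ell$, where $\ell>0$ and $[\tau^--\ell,\tau^++\ell]\subset[0,\tau_n)$. Let $m\ge1$. If $[\tau^--\ell,\tau^-)$ contains at most $m$ kicks and $\ell\,\sa(I)\ge\Gamma_0m$, then
\[
V(\tau^++\ell)\ge G\,V(\tau^--\ell).
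\]
\end{lemma}

The last lemma selects the clusters at which to turn. It is where the silver ratio enters, and it is proved in Appendix~\ref{appD}.

\begin{lemma}\label{comb}
For each $\gamma\in(0,q)$ there are $\delta,c_0,c_1>0$ with the following property. Let $u_1,\dots,u_r\in(0,\Theta]$, $w_1,\dots,w_r>0$ and $\epsilon\in(0,1)$. Put
\begin{equation}\label{Bij}
B_{ij}=\sum_{i<l<j}u_l+\sum_{i<l\le j}w_l .
\end{equation}
Then there are indices $0=j_0<\dots<j_k\le r$, with $k\ge0$, such that
\[
\sum_{l=1}^k\log\frac{(1-\epsilon)u_{j_l}}{B_{j_{l-1}j_l}}\ge\Theta^{-\gamma}\Big[\big(\delta+\log(1-\epsilon)\big)\sum_ju_j^\gamma-c_0\sum_jw_j^\gamma\Big]-c_1 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{lower}}

Suppose that $R_t=O(t^{-\omega})$ for some $\omega>2-q$. We may assume $\omega<2$. Fix $\gamma\in(2-\omega,q)$, and then fix $\epsilon\in(0,\frac12)$ so small that
\[
\delta+\log(1-\epsilon)-3c_0\epsilon^\gamma\ge\delta/2 .
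\]
Let $K_1$ be given by Lemma~\ref{turn} for $\epsilon/2$. Choose an integer $N$ and numbers $\Lambda,G,\Gamma,K$, in this order, each sufficiently large in terms of the earlier constants. Below, $C$ and $c$ denote positive constants that do not depend on $n$.

\paragraph{Step 1: the horizon.} Let $X_t$ be the distance travelled in $t$ iterations on a unit slope. It is nondecreasing in $t$. The function with $f'(x)=\min\{x_+,1/(2X_t+2)\}$, started at $x_0=1$, shows that $R_t\ge1/(4X_t+4)$. Hence $X_t\ge ct^\omega$ for large $t$. There are thus arbitrarily large $n$ with $X_t/t\le X_n/n$ for all $1\le t\le n$. Fix such an $n$.

For $t\le n$, both $X_t$ and $R_t$ are continuous in the parameters. Indeed, the iterates are locally Lipschitz in the parameters, uniformly over instances with $\|x_0-x^*\|=1$. After a small perturbation we may therefore assume that the momenta are positive and that
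\begin{equation}\label{hor}
X_n\ge cn^\omega,\qquad X_t+2\le\frac{4t}nX_n,\qquad R_t\le Ct^{-\omega}\qquad(1\le t\le n).
\end{equation}
Now $X_t=X(\tau_t)$, and the total mass is $X_n$.

\paragraph{Step 2: clusters.} Use the logarithmic time $\sigma(\tau)=\log(\tau_n/s(\tau))\in[0,\infty)$. Cut it into half-open intervals of length $1/N$, and cut each of these into $N$ equal parts. In each interval, call one part of least mass a \emph{buffer}. The stretches between consecutive buffers, and the one before the first buffer, are \emph{cells}. A cell may be empty. The mass of a buffer is at most $1/(N-1)$ times the total mass of its two neighbouring cells.

A cell is \emph{heavy} if its mass exceeds $\Gamma$ times the number of kicks in the cell and its preceding buffer. Otherwise it is \emph{light}. List the heavy cells as $I_1,\dots,I_r$, with masses $u_j>\Gamma$, and put $u_0=u_{r+1}=0$. Let $Z_1,\dots,Z_{r+1}$ be the stretches before, between and after them. Let $n_j$ be one plus the number of kicks in $Z_j$. Then
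\begin{equation}\label{Z}
\sum_jn_j\le n+1,\qquad\sm(Z_j)\le2\Gamma n_j+\frac2N(u_{j-1}+u_j).
\end{equation}
The last term is needed only for the buffers that touch heavy cells. In particular, $\sum_ju_j\ge X_n/3$ for large $n$.

Let $\theta_j$ be the $\sigma$-midpoint of the buffer after $I_j$, and put $D_j=V(\theta_j)s(\theta_j)$. Writing $I_j=[\tau^-,\tau^+)$ and $\ell=s(\theta_j)/(2N^2)$, we have
\begin{equation}\label{geo}
\tau^++\ell\le\theta_j\le\tau^-+6N\ell,\qquad\sa(I_j)s(\theta_j)\ge\mathrm e^{-2/N}u_j,\qquad\ell\,\sa(I_j)\ge\frac{u_j}{4N^2}.
\end{equation}
For $j\ge2$ we also have $\tau^--\ell\ge\theta_{j-1}$. So Lemma~\ref{res} gives
\begin{equation}\label{gain}
V(\theta_j)\ge G\,V(\theta_{j-1}).
\end{equation}
Call an index $i<r$ \emph{close} if $\sigma(\theta_{i+1})-\sigma(\theta_i)\le\Lambda+1$. For large $G$, \eqref{gain} implies
\begin{equation}\label{close}
D_{i+1}\ge D_i/\epsilon\qquad\text{whenever $i$ is close.}
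\end{equation}

Each heavy cell can also start a chain. Take $\Phi=\Psi(\xi-\zeta)$, where $\Psi(0)=0$, $\Psi'(y)=\min\{y_+/4,g\}$ and $g=1/(2X(\tau^+)+4)$. Up to time $\tau^+$ we have $\xi-\zeta=1-2gX(\tau)\ge4g$. After that, both $\dot\zeta$ and $-\dot\xi$ are at least $g\,\sa(I_j)$. By \eqref{geo}, $\xi-\zeta\le0$ at time $\theta_j$. So $\Phi$ is an initial link, and
\begin{equation}\label{start}
D_j\ge\frac{u_j}{4(X(\theta_j)+2)}.
\end{equation}

\paragraph{Step 3: the second moment.} Given $j$, let $j'\ge j$ be the first index that is not close, where $r$ counts as not close. Apply Lemma~\ref{error} at the end of the buffer after $I_{j'}$. The window in that lemma meets only light cells and buffers between light cells, so $M\le2\Gamma n_{j'+1}$. We obtain an index $t\le n$ with $\tau_t>\theta_{j'}$ such that, by \eqref{close},
\begin{equation}\label{Dbound}
4^{j'-j}D_j^2\le D_{j'}^2\le Cn_{j'+1}t^{-\omega}.
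\end{equation}
By \eqref{start} and \eqref{hor}, $u_j\le16D_jX_nt/n$. Since $\omega<2$, this gives $u_j^2\le C4^{j-j'}n_{j'+1}X_n^2n^{-\omega}$. Summing over $j$,
\begin{equation}\label{m2}
\sum_ju_j^2\le CX_n^2\,n^{1-\omega}.
\end{equation}

\paragraph{Step 4: transfer between clusters.} Let
\[
w_l=K(n_l+n_{l+1})+\epsilon(u_{l-1}+u_l+u_{l+1}),
\]
and define $B_{ij}$ by \eqref{Bij}. We claim that
\begin{equation}\label{trans}
D_j\ge\frac\epsilon{12}\,\frac{u_j}{B_{0j}},\qquad D_j\ge(1-\epsilon)\frac{u_j}{B_{ij}}D_i\quad(1\le i<j).
\end{equation}
For $0\le i<j$, put
\[
U=\sum_{l=i}^{j+1}u_l,\qquad E=\epsilon U+K\sum_{l=i+1}^{j+1}n_l,\qquad\Delta=\frac E{2K_1+2}\ge1 .
\]
Then $\sum_{i<l<j}u_l+E\le B_{ij}\le4E/\epsilon$. By \eqref{Z}, the total mass of $Z_{i+1},\dots,Z_{j+1}$ is at most $\Delta$. For $i=0$ this gives $X(\theta_j)+2\le U+\Delta+2\le3B_{0j}/\epsilon$, and \eqref{start} proves the first claim.

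Now let $i\ge1$. If $i$ is close and $j=i+1$, the claim follows from \eqref{close} and $B_{ij}\ge\epsilon u_j$. If $i$ is close and $j>i+1$, we may replace $i$ by $i+1$, since $D_{i+1}\ge D_i$ and $B_{i+1,j}\le B_{ij}$. So assume that $i$ is not close, and let $v=B_{ij}/s(\theta_i)$. By \eqref{geo}, it suffices to prove
\[
V(\theta_j)\ge(1-\epsilon/2)\,\frac{\sa(I_j)}v\,V(\theta_i).
\]
If $\sa(I_j)\le Gv$, this follows from \eqref{gain}. Otherwise, apply Lemma~\ref{turn} with $\epsilon/2$, $I=I_j$, $\tin=\theta_i$, $\tout=\theta_j$ and $\sigma(\tau^\circ)=\sigma(\theta_i)+\Lambda$. Its hypotheses hold for the following reasons.
\begin{itemize}
\item The interval $(\tin,\tau^\circ)$ lies in $Z_{i+1}$. So the three terms in \eqref{T1} are at most $\Delta$, $\mathrm e^{-\Lambda}B_{ij}$ and $3(U+\Delta)/N$. Each of these is at most $\Delta$.
\item The right side of \eqref{T2} is at most $\sum_{i<l<j}u_l+\epsilon u_j/2+(K_1+1)\Delta\le B_{ij}$.
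\item By \eqref{geo}, the left side of \eqref{T3} is at least $\Gamma/(4N^2)$, and also at least $Gv(\tout-\tau^-)/(6N)$.
\end{itemize}
This proves \eqref{trans}.

\paragraph{Step 5: the fractional moment.} By \eqref{Dbound}, every $D_j$ is at most $C\sqrt n$. By \eqref{trans}, the left side in Lemma~\ref{comb} is then at most $C\log n$ for every choice of indices. Moreover, $\sum w_j^\gamma\le Cn+3\epsilon^\gamma\sum u_j^\gamma$. Lemma~\ref{comb} with $\Theta=X_n$ therefore gives
\begin{equation}\label{mg}
\sum_ju_j^\gamma\le C\big(n+X_n^\gamma\log n\big).
\end{equation}

H\"older's inequality states that $(\sum u_j)^{2-\gamma}\le(\sum u_j^\gamma)(\sum u_j^2)^{1-\gamma}$. Inserting $\sum u_j\ge X_n/3$, \eqref{m2} and \eqref{mg}, we find
\[
X_n^\gamma\,n^{(\omega-1)(1-\gamma)}\le C\big(n+X_n^\gamma\log n\big).
\]
For large $n$, the left side absorbs the logarithmic term. With $X_n\ge cn^\omega$, we get $n^{\omega-1+\gamma}\le Cn$ for arbitrarily large $n$. This contradicts $\gamma>2-\omega$. \qed

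\appendix

\section{Proof of Lemma~\ref{concat}}\label{appA}

Write $g=\nabla f(x)$, $g^+=\nabla f(x^+)$, $\Delta=f(x)-f(x^+)$, $D=\|x-x^+\|$ and $Z=B^2\|g^+\|^2-U^2\|g\|^2$. Adding \eqref{S} and \eqref{P} gives
\begin{equation}\label{sum}
2B\big(f(x^+)-f(w)\big)+2U\big(f(x)-f(w)\big)+\|x^+-w\|^2+Z\le\|x-w\|^2 .
\end{equation}
The choices $w=x$ and $w=x^+$ yield $Z\le2B\Delta-D^2$ and $Z\le D^2-2U\Delta$. Hence $Z\le(B-U)\Delta$.

(a) The claim is clear if $Z\le0$. Otherwise $\Delta>0$ and $U<B$. By convexity $\Delta\le\|g\|D$, so $g\ne0$. With $y=\Delta/\|g\|^2$, we obtain
\[
Z/\|g\|^2\le\min\{(B-U)y,\ 2By-y^2\}\le B^2-U^2 .
\]
Here we use the first entry when $y\le B+U$, and the second otherwise. Thus $\|g^+\|\le\|g\|$.

(b) Let $C=A+U+B$. The hypothesis gives $U<B$ and $(A-U)(B-U)\ge2U^2$. By (a), $\eta:=\|g\|^2-\|g^+\|^2\ge0$. Using $\Delta\ge Z/(B-U)$, we get
\[
2(A+U)\Delta+Z+A^2\|g\|^2\ge C^2\|g^+\|^2+(A+U)\Big(A-U-\frac{2U^2}{B-U}\Big)\eta\ge C^2\|g^+\|^2 .
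\]
Together with \eqref{sum}, this shows that
\[
2C\big(f(x^+)-f(w)\big)+\|x^+-w\|^2+C^2\|g^+\|^2\le2A\big(f(x)-f(w)\big)+\|x-w\|^2+A^2\|g\|^2 .
\]
Now apply \eqref{P} to the first segment. \qed

\section{Proof of Lemma~\ref{turn}}\label{appB}

\paragraph{The function.} Let $\phi=\pi/(2k+2)$. For $0\le l\le k$, define the slopes
\[
p_l=(\mu_l,-\nu_l)=(\cos\phi)^{2l}\,(\cos l\phi,\,-\sin l\phi).
\]
Choose $k$ so large that $\mu_k\le\epsilon$ and $\nu_k\ge1-\epsilon$. The slopes have norm at most $1$ and positive pairwise inner products, and $\mu_l\ge\mu_k>0$. There is also $\kappa>0$ such that
\begin{equation}\label{arc}
\ip{p_{l-1}-p_l}{p_i}\ge\kappa\qquad(0\le i\le l,\ 1\le l\le k).
\end{equation}
Put $h=5+v(\tau^+-\tau^-)\le6\Delta$. For $z\in\mathbb R^2$, let
\begin{gather*}
L_k(x)=\ip{p_k}{x-z}+h,\qquad L_l(x)=\ip{p_l}{x-z}+h-9\Delta\quad(l<k),\\
\Phi(x)=\min_y\Big[\max\{0,L_0(y),\dots,L_k(y)\}+\tfrac14\|x-y\|^2\Big].
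\end{gather*}
This Moreau envelope is nonnegative, convex and $\frac12$-smooth, and it has the required monotonicity. It vanishes wherever all $L_l\le0$. Its gradient is a convex combination of the slopes of the pieces active at the minimizing $y$, and $\|x-y\|\le2$. Hence only pieces within $4$ of the maximum at $x$ contribute to $\nabla\Phi(x)$. Here the constant $0$ counts as a piece.

Let $x=(\xi,\zeta)$ be the trajectory that leaves the origin at time $\tin$ with velocity $(v,0)$. The map $z\mapsto x(\tau^+)$ is continuous and bounded. By Brouwer's theorem, we may choose $z$ so that $x(\tau^+)=z$.

\paragraph{The exit.} By \eqref{T1}, $\|x(\tau)-z\|\le2\Delta$ on $[\tau^-,\tout]$. On this interval, $L_k\ge L_l+5$ for all $l<k$. Since $\ip{p_k}{\dot x}\le v$, we also have $L_k\ge5$ on $I$. So every kick in $I$ has gradient exactly $p_k$.

After $\tau^+$ we therefore have $\dot\zeta\ge\nu_k\sa(I)$ and $\dot\xi\le v-\mu_k\sa(I)$. For large $K_1$, \eqref{T3} makes the latter nonpositive, and it gives
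\[
L_k(x(\tout))\le h-\nu_k^2\,\sa(I)(\tout-\tau^+)\le0 .
\]
Thus all pieces are nonpositive at $x(\tout)$. Since $\xi$ no longer increases, $\Phi(\xi(\tau),\zeta(\tout))=0$ for $\tau\ge\tout$. The exit speed is at least $(1-\epsilon)\sa(I)$.

Gradients in $[\tau^-,\tout)$ have first component at most $\epsilon$, and later gradients vanish. So \eqref{T1} and \eqref{T2} give $\xi\ge(K_1-1)\Delta$ on $[\tau^\circ,\tau_n]$. As $\xi$ is concave, $\xi\ge0$ on all of $[\tin,\tau_n]$.

\paragraph{The value at the origin.} Write the gradient at kick $t$ as $\sum_l\pi_{tl}p_l$, with the convex weights described above. Put
\[
W_l=\sum_{\tau^\circ\le\tau_t<\tau^+}a_t(\tau^+-\tau_t)\pi_{tl}.
\]
Suppose that $l\ge1$ and $W_l>0$. Let $\tau$ be the time of the first kick in $[\tau^\circ,\tau^+)$ with $\pi_{tl}>0$. The difference $L_l-L_{l-1}$ is at least $-4$ at $x(\tau)$ and at most $9\Delta$ at $z$. We also have
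\[
z-x(\tau)=(\tau^+-\tau)(v,0)-\sum_{\tin<\tau_t<\tau^+}a_t\big(\tau^+-\max\{\tau,\tau_t\}\big)\nabla\Phi(x(\tau_t)).
\]
The first term and the kicks before $\tau^\circ$ contribute a vector of norm at most $2\Delta$. By \eqref{arc},
\[
9\Delta+4\ge\ip{p_l-p_{l-1}}{z-x(\tau)}\ge\kappa W_l-2\sum_{i>l}W_i-4\Delta .
\]
Downward induction on $l$ gives $\zeta(\tau^+)\le\Delta+\sum_{l\ge1}W_l\le C_k\Delta$, where $C_k$ depends only on $k$. Consequently, for every $l$,
\[
L_l(0)\le-\mu_k(K_1-1)\Delta+C_k\Delta+6\Delta\le0
\]
once $K_1$ is large. So $\Phi(0,0)=0$, and $\Phi$ is a link. \qed

\section{Proof of Lemma~\ref{res}}\label{appC}

The idea is that reflection at a quadratic wall preserves speed on average. A small change of the wall, adapted to the kick times, gains speed. These gains add up over many reflections.

Dividing time by a constant and multiplying $\sa$ by the same constant preserves trajectories and speed ratios. After such a rescaling and a shift, we may assume $\ell=1$ and $\tau^-=1$. Suppose that $V(\tau^++1)<GV(0)$. Then $W=(V/V(0))^4$ is nondecreasing on $[0,\tau^++1]$, with values in $[1,G^4]$. We will show that $M:=\sa(I)\le Cm$, which is impossible for large $\Gamma_0$. In this proof, $C$ and $c$ depend only on $G$ and $L$, and $M$ may be assumed large.

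\paragraph{Bounces.} A \emph{wall} is a convex $\frac12$-smooth function $\Psi$ on $\mathbb R$ that vanishes on $(-\infty,0]$. Suppose that a trajectory of $\Psi$ leaves $0$ at time $\tau$ with speed $u>0$, and first returns at time $\tau'$ with speed $eu$. We call $e$ the \emph{restitution}. Then
\[
\Phi(\xi,\zeta)=\Psi\big((\xi-\sqrt e\,\zeta)/\sqrt{1+e}\big)
\]
is a link from $(\tau,u\sqrt{1+e})$ to $(\tau',u\sqrt{e(1+e)})$. Indeed, the argument of $\Psi$ follows the given trajectory, so the velocity changes by $-u\sqrt{1+e}\,(1,-\sqrt e)$. Thus $\dot\xi$ decreases to exactly $0$. It follows that
\begin{equation}\label{bounce}
W(\tau')\ge e^2\,W(\tau).
\end{equation}

\paragraph{The quadratic wall.} Let $\sk=\sa/4$ and $b_t=a_t/4$. Consider the linear equation in which $\dot y$ jumps by $-b_ty(\tau_t)$ at each kick. Take solutions $\varphi,\psi$ with $\varphi\dot\psi-\psi\dot\varphi=1$, and put
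\[
Y(\tau,\tau')=\varphi(\tau)\psi(\tau')-\psi(\tau)\varphi(\tau').
\]
The solution $Y(\tau,\cdot)$ leaves $0$ at time $\tau$ with unit speed. Until its next zero $F(\tau)$, it is concave and is a bounce at the wall $y_+^2/8$. Denote its restitution by $e(\tau)$.

The polar angle of $(\varphi,\psi)$ has derivative $1/(\varphi^2+\psi^2)$, and it advances by $\pi$ between $\tau$ and $F(\tau)$. Moreover, $(\varphi,\psi)(F(\tau))=-(\varphi,\psi)(\tau)/e(\tau)$. So $F$ is increasing, and $F'=e^{-2}$ wherever $F$ is finite. We also have
\begin{equation}\label{mid}
F(\tau)\ge\tau+3h\quad\Longrightarrow\quad\sk([\tau+h,\tau+2h])\le6/h .
\end{equation}
To see this, let $y^*$ be the maximum of $Y(\tau,\cdot)$ on $[\tau,\tau+3h]$. By concavity, on the middle third its values are at least $y^*/3$ and its slopes lie in $[-y^*/h,y^*/h]$.

\paragraph{A stretch with many comparable bounces.} Let $h=7\sqrt{L/M}$. Some interval of length $h$ starting in $I$ has $\sk$-measure at least $Mh/(8L)>6/h$. By \eqref{mid}, $F(\tau^*)\le\tau^*+3h$ for some $\tau^*\in[1-h,\tau^+]$. Define
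\[
P(\tau)=\int_\tau^{F(\tau)}W .
\]
By \eqref{bounce} and $F'=e^{-2}$, this function is nondecreasing on $[0,\tau^*]$. Hence $0<P\le\bar P:=3hG^4$ on $[0,\frac12]$.

For some integer $i\ge0$, the subinterval of $[0,\frac12]$ on which $2^{-i-1}\bar P<P\le2^{-i}\bar P$ has length at least $2^{-i}/4$. Rescale time by $2^{-i}\bar P$ and shift it. We obtain an interval $(0,S)$ that contains at most $m$ kicks and satisfies
\[
S=\frac1{4\bar P}\ge c\sqrt M,\qquad c\le F(\tau)-\tau\le1\quad\text{on }(0,S).
\]

By \eqref{mid}, each unit interval in $[1,S-1]$ has $\sk$-measure at most $C$. Each also has measure at least $1$, because a bounce changes the slope by at least $1$ and has height at most $1$. The upper bound shows in the same way that each bounce in this range has height at least $c$. By concavity and \eqref{bounce}, $c\le e\le G^2$. Finally, Gronwall's inequality bounds solutions and their slopes, over times at most $2$, by $C$ times their initial data.

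\paragraph{Perturbing the wall.} Let $\tau\in J=[1,S-3]$, and suppose that $\tau'=F(\tau)$ is not a kick time. Put
\[
y=Y(\cdot,\tau'),\qquad\eta=\partial_2Y(\cdot,\tau').
\]
Both solve the linear equation. The first is the bounce on $[\tau,\tau']$, scaled to have exit speed $1$. The second satisfies $\eta(\tau')=1$ and $\dot\eta(\tau')=0$.

Let $\mathcal N$ consist of $(-\infty,0]$ and of the heights $y(\tau_t)$ of the kicks in $(\tau,\tau')$ with $\eta(\tau_t)\le0$. For $r\in(0,1]$ and a small $\varepsilon>0$, define
\[
\chi(z)=\varepsilon\min\{r,\operatorname{dist}(z,\mathcal N)\},\qquad\Psi'(z)=\big(z_++\chi(z)\big)/4 .
\]
This defines a wall. Call a kick in $(\tau,\tau')$ \emph{isolated} if $\operatorname{dist}(y(\tau_t),\mathcal N)\ge r$.

Let $\tilde y$ have the same initial data at $\tau$ as $y$, and let its slope jump by $-b_t(\tilde y+\chi(\tilde y))$ at each kick. On $[\tau,\tau+2]$, the difference $\tilde y-y$ and its slope are at most $C\varepsilon r$ in absolute value. On $[\tau,\tau']$, the function $y$ is at least $c$ times the distance to the endpoints. Also $\tilde y$ is concave while it is positive. So the first zero $\tilde\tau$ of $\tilde y$ after $\tau$ satisfies $|\tilde\tau-\tau'|\le C\varepsilon r$. For small $\varepsilon$, the solution $\eta$ is positive, and hence concave, in this neighbourhood of $\tau'$. Thus $0<\eta(\tilde\tau)\le1$.

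Let $\tilde e$ be the restitution of $\tilde y$. The Wronskian $\dot{\tilde y}\eta-\tilde y\dot\eta$ starts at $-1$ and jumps by $-b_t\chi(\tilde y)\eta$ at each kick. At $\tilde\tau$ it equals $-(\tilde e/e)\eta(\tilde\tau)$. Therefore
\begin{equation}\label{pert}
\frac{\tilde e}e-1\ge\sum_{\tau<\tau_t<\tilde\tau}b_t\,\chi(\tilde y(\tau_t))\,\eta(\tau_t)\ge\varepsilon r\sum_{t\text{ isolated}}b_t\,\eta(\tau_t)-C\varepsilon^2r=:Q(\tau').
\end{equation}
In the second inequality we replaced $\tilde y$ by $y$ and $\tilde\tau$ by $\tau'$. This costs $C\varepsilon^2r$, because $\chi$ is $\varepsilon$-Lipschitz and the heights between $\tilde\tau$ and $\tau'$ are $O(\varepsilon r)$. After the replacement, every term is nonnegative by the choice of $\mathcal N$.

\paragraph{Many kicks are isolated.} The interval $[2,S-4]$ contains at least $S/4$ disjoint intervals of length $3$. At least half of them contain at most $m'=8m/S$ kicks, and necessarily $m'\ge1$. Call the kicks in the middle thirds of these intervals \emph{good}. Their total $\sk$-measure is at least $S/8$, and each shares bounces with at most $m'$ kicks.

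Fix a good kick $t$ and vary $\tau'$. The kick lies in the bounce exactly when $\tau_t<\tau'<F(\tau_t)$. Its height $Y(\tau_t,\tau')$ is concave in $\tau'$, with derivative $\eta(\tau_t)$. Hence
\[
\int\eta(\tau_t)_+\,d\tau'=\max_{[\tau_t,F(\tau_t)]}Y(\tau_t,\cdot)\ge c .
\]
For another kick $i$, consider those $\tau'$ for which both kicks lie in the bounce and $\eta(\tau_t)>0\ge\eta(\tau_i)$. They form an interval, on which the difference of the two heights has derivative at least $\eta(\tau_t)$. So the part where the heights are within $r$ of each other contributes at most $2r$ to the integral. The part where the height of $t$ is below $r$ contributes at most $r$.

Choose $r=c'/m'$ with $c'$ a small constant. At least half of the integral then comes from values of $\tau'$ at which $t$ is isolated. Sum over the good kicks, and fix $\varepsilon$ as a small constant. This gives
\[
\int_{F(J)}Q\,d\tau'\ge c\varepsilon rS-C\varepsilon^2rS\ge cS^2/m\ge cM/m .
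\]

\paragraph{Conclusion.} Both bounces end by time $\tau+2$. By \eqref{pert} and \eqref{bounce},
\[
1+Q(F(\tau))_+\le\frac{\max\{e,\tilde e\}^2+e^{-2}}2\le\frac{1+W(\tau+2)-W(\tau)+F'(\tau)}2 .
\]
Integrating over $J$ gives $\int_JQ(F(\tau))_+\,d\tau\le G^4+\frac12$. Since $F'\le C$, it follows that $\int_{F(J)}Q\,d\tau'\le C$. Hence $M\le Cm$. \qed

\section{Proof of Lemma~\ref{comb}}\label{appD}

We follow the threshold averaging of Jeong and Hong \cite{jh}, who use a version of \eqref{local} with $\gamma=q$.

\paragraph{A scalar inequality.} Let $H(x)=c_0x^\gamma-\log x$, where $c_0>0$ is determined by $H'(\rho)=H'(\rho^2)$. We claim that, for all $A,B>0$,
\begin{equation}\label{local}
H(A)+H(B)-H(A+B+1)\ge\delta:=c_0\rho^\gamma(2-\rho^\gamma)>0 .
\end{equation}
The derivative $H'$ strictly increases up to some point $\bar x$ and strictly decreases after it. So the left side increases in each variable beyond $\bar x$. On $(0,\bar x]^2$, it tends to infinity when either variable tends to $0$. It therefore attains its minimum, at a point where $H'(A)=H'(B)=H'(A+B+1)$.

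This forces $A=B<\bar x<2A+1$. In that range, $H'(A)-H'(2A+1)$ is strictly increasing. It vanishes at $A=\rho$, because $2\rho+1=\rho^2$. Evaluating at $A=B=\rho$ proves \eqref{local}. We have $\delta>0$ because $\rho^\gamma<\rho^q=2$.

\paragraph{Averaging.} By homogeneity, take $\Theta=1$. Add $w_{r+1}=1$ and extend \eqref{Bij} accordingly. For $\mathcal S=\{j_1<\dots<j_k\}$, put $j_0=0$, $j_{k+1}=r+1$ and
\[
\mathcal L(\mathcal S)=\sum_{l=1}^k\log\big((1-\epsilon)u_{j_l}\big)-\sum_{l=1}^{k+1}\log B_{j_{l-1}j_l}.
\]
Since $B_{j_k,r+1}\ge1$, the sum in the lemma is at least $\mathcal L(\mathcal S)$.

Starting from the empty set, insert the indices in order of decreasing $u_j$. Inserting $j$ splits one gap of weight $C=A+u_j+B$ into gaps of weights $A$ and $B$. It changes $\mathcal L$ by $\xi_j=\log\frac{(1-\epsilon)u_jC}{AB}$. By \eqref{local} at $(A/u_j,B/u_j)$,
\[
u_j^\gamma\xi_j\ge\big(\delta+\log(1-\epsilon)\big)u_j^\gamma+c_0\big(C^\gamma-A^\gamma-B^\gamma\big).
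\]
Let $\mathcal S_\theta=\{j:u_j^\gamma>\theta\}$. The last terms telescope when summed over $j$, so
\begin{align*}
\int_0^1\mathcal L(\mathcal S_\theta)\,d\theta&=\mathcal L(\emptyset)+\sum_ju_j^\gamma\xi_j\\
&\ge H(B_{0,r+1})+\big(\delta+\log(1-\epsilon)\big)\sum_{j\le r}u_j^\gamma-c_0\sum_{j\le r}w_j^\gamma-c_0 .
\end{align*}
Since $H$ is bounded below, one of the sets $\mathcal S_\theta$ has the required property. \qed

\end{document}
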